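# A Short Proof of the Convergence Theorem of the Newton-Based AOR Method for Generalized Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, Peng and Yu proved that the Newton-based accelerated over-relaxation (NAOR) method for $Ax-B|x|=b$ converges in an explicit parameter region, provided that $A$ is an $H_+$-matrix, the shift matrix is positive diagonal, and a nonnegative Jacobi-type matrix formed from $A$ and $B$ has spectral radius less than one. We give a short proof of their full theorem by summing one componentwise inequality for successive steps. The only matrix theory needed is the Neumann series. Under the same hypotheses, the argument also gives unique solvability, an error bound and a linear rate.

**Keywords:** generalized absolute value equation; Newton-based AOR; convergence; Neumann series

## 1. Introduction

This note concerns the generalized absolute value equation (GAVE)

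$$Ax-B|x|=b, \tag{1}$$

with data $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the absolute value being taken entry by entry. The equation goes back to Rohn [1] and covers linear complementarity problems; see [2] for a survey.

Zhou, Wu and Li [3] introduced a family of splitting iterations for (1), which includes the method below. Throughout, we write $A=D-L-U$, with $D$ diagonal, $L$ strictly lower triangular and $U$ strictly upper triangular.

**Method 1** (The NAOR method [3]). For real parameters $\alpha\neq0$ and $\beta$, split $A=M-N$ by

$$M=\frac1\alpha(D-\beta L),\qquad N=\frac1\alpha\big((1-\alpha)D+(\alpha-\beta)L+\alpha U\big).$$

Choose $x^{(0)}\in\mathbb R^n$ and a shift matrix $\Omega$ for which $M+\Omega$ is invertible, and solve

$$(M+\Omega)x^{(k+1)}=(N+\Omega)x^{(k)}+B|x^{(k)}|+b,\qquad k=0,1,2,\ldots \tag{2}$$

The choices $\beta=\alpha$, $(\alpha,\beta)=(1,1)$ and $(\alpha,\beta)=(1,0)$ give the Newton-based successive over-relaxation (NSOR), Gauss–Seidel (NGS) and Jacobi (NJ) methods.

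For $H_+$-matrices satisfying a spectral radius condition, Chen, Peng and Yu [4] enlarged the parameter region obtained in [3]. Their result is Theorem 1 below. Their proof, the only published one that we know, uses M-matrix theory to bound $|(M+\Omega)^{-1}|$ and then to verify a convergence criterion from [3]. We give a proof with the following features:

(i) It works directly with the implicit equation (2), so neither $(M+\Omega)^{-1}$ nor a contraction factor has to be estimated.

(ii) It treats the whole parameter region of [4] at once, and quotes no convergence, solvability or fixed-point theorem.

The idea is to bound the total distance travelled by the iterates. Once the inequalities for the individual steps are added, the terms from old and new iterates are controlled by the same sum, and the multiples of this sum that involve $\Omega$ cancel.

Both ingredients have precedents. Bounding the partial sums of a nonnegative series is the device in the classical proof of the weak regular splitting theorem [5] (Section 2.4). We borrow it and apply it to the steps of the nonlinear iteration. Componentwise estimates of differences are standard in the theory of contractions in vector norms [5,6]. For the GAVE, Luo et al. [7] apply them to successive iterates of a generalized Gauss–Seidel method, and conclude by means of M-splitting theorems.

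Section 2 fixes the notation and records the one fact that we need. Section 3 contains the proof and compares it with earlier arguments, and Section 4 concludes.

## 2. Preliminaries

Inequalities and absolute values of vectors and matrices are entrywise, and $\rho(G)$ is the spectral radius of $G$. The triangle inequality gives $|Gx|\le|G||x|$ and $\big||x|-|y|\big|\le|x-y|$.

A matrix $A=D-L-U$ is an $H_+$-matrix if its diagonal entries are positive and $D-|L|-|U|$ has a nonnegative inverse. Of this definition, we use only the positivity of the diagonal.

**Lemma 1.** *Let $G\ge0$ be a square matrix with $\rho(G)<1$. If vectors $s$ and $f$ satisfy $s\le Gs+f$, then $s\le(I-G)^{-1}f$.*

**Proof.** The Neumann series gives $(I-G)^{-1}=\sum_{j\ge0}G^j\ge0$. Multiply $(I-G)s\le f$ by this matrix. □

## 3. Short Proof of the Convergence Theorem

**Theorem 1** (Chen, Peng and Yu [4], Theorem 1). *Let $A=D-L-U\in\mathbb R^{n\times n}$ be an $H_+$-matrix, let $B\in\mathbb R^{n\times n}$, and suppose that*

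$$\rho:=\rho\big(D^{-1}(|L|+|U|+|B|)\big)<1.$$

*Let $\Omega$ be a positive diagonal matrix. Then the following hold for every $b$ and every $x^{(0)}$.*

*(i) The NAOR method converges if*

$$0<\alpha\le1,\qquad\text{or}\qquad \alpha>1\ \text{ and }\ \Omega\ge\frac{\alpha-1}{\alpha}D, \tag{3}$$

*and if, in addition,*

$$0\le\beta\le\alpha\qquad\text{or}\qquad\alpha<\beta<\frac{(\rho+1)\alpha}{2\rho}, \tag{4}$$

*where the last bound is read as $+\infty$ when $\rho=0$.*

*(ii) The NSOR method converges if (3) holds.*

*(iii) The NGS and NJ methods converge.*

*In each case, the limit is the unique solution of (1).*

**Proof.** Parts (ii) and (iii) are instances of (i). To prove (i), put

$$E=\Omega+\frac{1-\alpha}{\alpha}D,\qquad t=\frac\beta\alpha,\qquad c=t+|1-t|,\qquad G=cD^{-1}(|L|+|U|+|B|).$$

By (3), the diagonal matrix $E$ is nonnegative. Since $c=\max\{1,2t-1\}$, we have $c\ge1$ and $G\ge0$. By (4) and $\rho<1$, we have $t\ge0$ and $\rho(G)=c\rho<1$.

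The matrix $M+\Omega=D+E-tL$ is triangular with positive diagonal, so the iteration (2) is well defined. It reads

$$(D+E)x^{(k+1)}=tLx^{(k+1)}+\big(E+(1-t)L+U\big)x^{(k)}+B|x^{(k)}|+b.$$

Let $d_k=|x^{(k+1)}-x^{(k)}|$. Subtract two consecutive equations and take absolute values. As $D+E$ is positive diagonal,

$$(D+E)d_k\le t|L|d_k+\big(E+|1-t|\,|L|+|U|+|B|\big)d_{k-1},\qquad k\ge1. \tag{5}$$

Now sum (5) over $k=1,\dots,m$. Both $\sum_{k=1}^m d_k$ and $\sum_{k=1}^m d_{k-1}$ are at most $s_m:=d_0+\dots+d_m$, so

$$(D+E)(s_m-d_0)\le\big(E+c|L|+|U|+|B|\big)s_m\le(E+DG)s_m .$$

Cancelling $Es_m$ and multiplying by $D^{-1}$ gives $s_m\le Gs_m+(I+D^{-1}E)d_0$. By Lemma 1,

$$s_m\le(I-G)^{-1}(I+D^{-1}E)\,d_0\qquad\text{for all } m\ge1. \tag{6}$$

Hence $\sum_k(x^{(k+1)}-x^{(k)})$ converges absolutely, and $x^{(k)}$ has a limit $x^*$. Letting $k\to\infty$ in (2) shows that $x^*$ solves (1).

If $y$ is any solution of (1), then $D(x^*-y)=(L+U)(x^*-y)+B(|x^*|-|y|)$. Thus $|x^*-y|\le G|x^*-y|$, and Lemma 1 with $f=0$ gives $y=x^*$. □

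**Remark 1.** We compare this argument with the original proof and with the other standard approach to results of this kind.

(i) The proof in [4] relies on five outside results:

- the convergence criterion in Corollary 4.1 of [3];
- the bound $|X^{-1}|\le\langle X\rangle^{-1}$ for an H-matrix $X$ with comparison matrix $\langle X\rangle$;
- the characterization of M-matrices by convergent regular splittings, used in both directions;
- the fact that a Z-matrix dominating an M-matrix is an M-matrix;
- the monotonicity of the spectral radius on nonnegative matrices, used twice.

None of these is used above. What we retain from [4] is the arithmetic meaning of the hypotheses, namely $E\ge0$ and $c\rho<1$.

(ii) Relaxation methods are also commonly analyzed in weighted maximum or $\ell_1$ norms; see Vigna [8] and Frommer and Szyld [9] for linear systems. To follow that route here, one would first construct a positive weight vector, from the Neumann series or from Perron–Frobenius theory. One would then extract a contraction factor from the implicit inequality (5), coordinate by coordinate, and finish with a contraction argument. In the proof above, the Neumann series bounds the sum of the steps directly, so the weights, the norm and the contraction factor are all unnecessary.

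**Remark 2.** The spectral radius argument in [4] implies a linear rate, and the shorter proof gives one too. Assume the hypotheses of Theorem 1(i), and let $K=(I-G)^{-1}(I+D^{-1}E)\ge I$. Applying (6) to the iteration started at $x^{(k)}$ gives the error bound

$$|x^*-x^{(k)}|\le\sum_{j\ge k}d_j\le K\,|x^{(k+1)}-x^{(k)}|.$$

Put $\kappa=\|K\|_1\ge1$ and $\tau_k=\sum_{j\ge k}\|d_j\|_1$. Since the $d_j$ are nonnegative, $\tau_k=\|\sum_{j\ge k}d_j\|_1\le\kappa\|d_k\|_1=\kappa(\tau_k-\tau_{k+1})$. Therefore $\tau_{k+1}\le(1-1/\kappa)\tau_k$, and

$$\|x^*-x^{(k)}\|_1\le\tau_k\le\kappa\Big(1-\frac1\kappa\Big)^k\|x^{(1)}-x^{(0)}\|_1,\qquad k\ge1.$$

## 4. Concluding Remarks

The convergence theorem of Chen, Peng and Yu follows, with its hypotheses and parameter region unchanged, from summing the single inequality (5). Each parameter condition has a clear role. Condition (3) makes $E$ nonnegative, so that $Es_m$ still cancels after absolute values are taken. Condition (4), together with $\rho<1$, makes the Neumann series of the remaining matrix $G$ converge. Since the method itself is unchanged, we refer to [3,4] for numerical experiments.

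## References

1. Rohn, J. A theorem of the alternatives for the equation $Ax+B|x|=b$. *Linear Multilinear Algebra* **2004**, *52*, 421–426.
2. Hladík, M.; Moosaei, H.; Hashemi, F.; Ketabchi, S.; Pardalos, P.M. An overview of absolute value equations: From theory to solution methods and challenges. *arXiv* **2024**, arXiv:2404.06319.
3. Zhou, H.-Y.; Wu, S.-L.; Li, C.-X. Newton-based matrix splitting method for generalized absolute value equation. *J. Comput. Appl. Math.* **2021**, *394*, 113578.
4. Chen, R.; Peng, X.; Yu, W. An improved convergence theorem of the Newton-based AOR method for generalized absolute value equations. *Symmetry* **2022**, *14*, 1249.
5. Ortega, J.M.; Rheinboldt, W.C. *Iterative Solution of Nonlinear Equations in Several Variables*; Academic Press: New York, NY, USA, 1970.
6. Robert, F.; Charnay, M.; Musy, F. Itérations chaotiques série-parallèle pour des équations non-linéaires de point fixe. *Apl. Mat.* **1975**, *20*, 1–38.
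7. Luo, T.; Liu, J.; Chen, C.; Chen, L.; Ma, C. A generalization of the Gauss-Seidel iteration method for generalized absolute value equations. *arXiv* **2025**, arXiv:2505.01293.
8. Vigna, S. Supremum-norm convergence for step-asynchronous successive overrelaxation on M-matrices. *arXiv* **2014**, arXiv:1404.3327.
9. Frommer, A.; Szyld, D.B. On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations. *arXiv* **2022**, arXiv:2209.03757.
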